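# Primal Decomposition without Convexification for Distributed MILPs: Fixed-Temperature Relaxation Times Exponential in the Number of Coupling Constraints but Not of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Mixed-Integer Linear Programs (MILPs) in which $N$ agents share $S$ resources. Distributed primal decomposition handles them by convexifying the local sets and tightening the coupling constraints. We show that the agents can instead trade allocations at random, using their exact, penalized mixed-integer value functions and no tightening. At a fixed inverse temperature $\beta$, the relaxation time of a pairwise gossip scheme is at most a congestion factor of the graph times $(2Se^{\beta\Gamma})^{CS}$. Here $\Gamma$ bounds the nonconvexity of a single agent and $C$ is an absolute constant. The classical perturbation argument loses $e^{N\beta\Gamma}$ instead. The result follows from variance and log-Sobolev inequalities, uniform in $N$, for independent vectors in $\mathbb R^S$ conditioned on their sum. Their potentials may differ from one another and be discontinuous. Each must lie at bounded distance from a superlinear convex function, which is taken strongly convex for the log-Sobolev inequality. We deduce finite-time bounds on the expected penalized cost relative to the mixed-integer optimum. An example shows that an exponent of order $S\beta\Gamma$ is necessary.

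## I. Introduction

The subject of this paper is the constraint-coupled MILP

$$
\min_{x_1,\dots,x_N}\ \sum_{i=1}^N c_i^\top x_i\quad\text{subj. to}\quad \sum_{i=1}^N A_ix_i\preceq b,\qquad x_i\in X_i,\ \ i\in[N],\tag{1}
$$

where $b\in\mathbb R^S$, $[N]=\{1,\dots,N\}$, and $\preceq$ is the componentwise order. Each $X_i$ is a nonempty compact mixed-integer polyhedral set known only to agent $i$.

By the Shapley–Folkman lemma, the optimal *value* of (1) behaves as if only about $S$ agents were nonconvex. Decomposition methods use this fact by solving a convex problem and then repairing a few agents. We ask whether the same principle governs the *dynamics*. If neighbors trade resources according to their true mixed-integer costs, is the process slowed by the nonconvexity of all $N$ agents, or only by that of $O(S)$ of them? We prove the latter.

Earlier work falls into two groups. The first concerns decomposition. Duality gap estimates go back to Aubin and Ekeland [5]. Dual decomposition with a tightened coupling constraint is developed in [3], [4], and recent two-stage schemes include [6], [7]. Our starting point is the primal decomposition method of Camisa, Notarnicola and Notarstefano [1], [2]. Their agents update allocations by a Laplacian rule that conserves the total resource, and their restriction is determined by each agent's least demanding feasible point. All these methods solve a convexified problem. Those that tighten it need the tightened problem to remain feasible.

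The second group concerns conservative random dynamics. The Holley–Stroock lemma [8] compares a nonconvex potential with a convex one, but here it loses a factor exponential in $N$. For one conserved scalar and identical potentials, bounds uniform in $N$ were proved in [9]–[11]. Menz and Otto [12] obtained a uniform log-Sobolev inequality for identical scalar potentials that are strongly convex up to a perturbation bounded together with its derivative. They raise the case of site-dependent potentials in [12, Remark 2.8]. Site-dependent linear terms are treated in [13] for perturbed quadratic potentials, and in [14] for small smooth perturbations. These results do not cover MILP value functions, which are heterogeneous, multivariate and nonsmooth.

Our contributions are the following.

1. For potentials within $\gamma$ of superlinear convex functions, we bound the variance by its conditional version on a random block of agents. If the convex functions are strongly convex, we also prove a log-Sobolev inequality that loses only $(2Se^\gamma)^{CS}$ with respect to the convex case. Taking $S=1$ settles the site-dependent case of [12], with no bound on derivatives.
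2. We analyze two unconvexified versions of the method of [1]: an asynchronous gossip scheme, and the Laplacian update with noise and a quadratic regularizer. For both, $N$ enters the bound on the relaxation time only through the graph.
3. We show that the exponent must grow linearly with $S$.

To our knowledge, these bounds are new. They concern a fixed temperature and do not make exact optimization easy. To guarantee a total error below the duality gap, our estimates need $\beta$ to grow with $N$. When $N$ is large and the tightened problem has ample slack, the convexified methods have better suboptimality bounds.

The proof borrows from Morris and Sinclair [15] the idea of joining two solutions by a balanced, almost uniform path of hybrids. It also uses coarse-graining and exponential tilting in the spirit of [11], [12], and Gumbel perturbations as in [21].

Section II collects preliminaries and Section III describes the algorithms. Section IV states the guarantees and Section V gives the lower bound. The main proofs are in the Appendix.

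## II. Preliminaries and Distributed Framework

Throughout, $C$ denotes an absolute constant and $\Lambda=(2Se^{\gamma})^{CS}$. Both may increase from line to line. We also write $\epsilon=e^{-\gamma}$.

### A. Mixed-Integer Value Functions

Let $A_i^s$ be row $s$ of $A_i$. As in [1], set

$$
L_i^s=\min_{x\in X_i}A_i^sx,\qquad \ell_i=\min_{x\in X_i}\max_s\,(A_i^sx-L_i^s).
$$

The restriction of [1] is $(S+1)\max_i\ell_i$. For a penalty $M>0$ and an allocation $y_i\in\mathbb R^S$, define

$$
J_i(y_i)=\min\{c_i^\top x_i+M\rho_i:\ A_ix_i\preceq y_i+\rho_i\mathbf 1,\ x_i\in X_i,\ \rho_i\ge0\},\tag{2}
$$

and let $J(y)=\sum_iJ_i(y_i)$. Problem (2) is the relaxed subproblem of [1], with $X_i$ in place of its convex hull. Put

$$
\Gamma=\max_i\Big(\max_{X_i}c_i^\top x-\min_{X_i}c_i^\top x+M\ell_i\Big).
$$

**Lemma II.1.** The function $J_i$ is nonincreasing and $M$-Lipschitz for the maximum norm. Moreover, $g_i\le J_i\le g_i+\Gamma$ for the convex function $g_i(y)=\min_{X_i}c_i^\top x+M\max_s(L_i^s-y^s)_+$.

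*Proof.* We have $J_i(y)=\min_{x\in X_i}[c_i^\top x+M\max_s(A_i^sx-y^s)_+]$, which gives the first two properties. The lower bound follows from $A_ix\succeq L_i$. For the upper bound, use the point that attains $\ell_i$. ∎

**Assumption II.2.** Problem (1) is feasible, $N\ge2$, and $\bar b=b-\sum_iL_i$ has positive entries.

Let $J^{\rm MILP}$ be the optimal cost of (1), and let

$$
\mathcal Y=\Big\{y:\ y_i\succeq L_i\ \text{for all }i,\ \ \sum_iy_i=b\Big\}.
$$

Give each agent what it uses in an optimal solution, and share the remainder equally. This yields $y^\star\in\mathcal Y$ with $J(y^\star)\le J^{\rm MILP}$.

### B. Nearly Log-Concave Laws

Let $\mathcal C_\gamma$ be the class of probability densities $p\propto e^{-G-\psi}$ on $\mathbb R^S$ such that:

- $G$ is convex with values in $(-\infty,\infty]$, and $G(y)/|y|\to\infty$ as $|y|\to\infty$;
- $\psi$ is Borel and $0\le\psi\le\gamma$.

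This class is closed under translation, reflection and *tilting*, that is, multiplication by $e^{\lambda\cdot y}$ followed by normalization. Convolutions are defined pointwise by their integrals. We write $D$ for relative entropy and $\operatorname{Ent}g=\mathbb Eg\log g-\mathbb Eg\log\mathbb Eg$. We use four standard facts.

**(F1)** A density $q$ on $\mathbb R^d$ with covariance $\Sigma$ satisfies $\sup q\cdot\sqrt{\det\Sigma}\ge C^{-d}$. If $q$ is log-concave, this quantity is at most $(Cd)^d$, and for $d=1$ the central fourth moment is at most $C\Sigma^2$. Marginals and convolutions preserve log-concavity. See [18].

**(F2)** If $q$ is log-concave on $\mathbb R^d$, then $\mathbb E_q(\sup q/q)^{1/2}\le2^d$. This follows by integrating $q(\frac{x+x_0}2)\ge\sqrt{q(x)q(x_0)}$ over $x$.

**(F3)** For a convolution of members of $\mathcal C_\gamma$, every interior point of the support is the mean of some tilt [20].

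**(F4)** The following tools can be found in [19], [22].

- The entropy inequality states that $\mathbb E_\nu g\le D(\nu\|\pi)+\log\mathbb E_\pi e^g$.
- Variance and entropy tensorize under product laws.
- A $\kappa$-strongly log-concave law on an affine space satisfies $\operatorname{Var}f\le\kappa^{-1}\mathbb E|\nabla f|^2$ and $\operatorname{Ent}f^2\le2\kappa^{-1}\mathbb E|\nabla f|^2$.
- Rothaus' lemma states that $\operatorname{Ent}f^2\le\operatorname{Ent}(f-\mathbb Ef)^2+2\operatorname{Var}f$.

### C. Distributed Computation Framework

The agents are the nodes of a connected undirected graph. Node $i$ has neighbor set $\mathcal N_i$, and $\lambda_2$ is the smallest positive eigenvalue of the graph Laplacian. Fix a simple path $P_{ij}$ between each pair of nodes, and let

$$
\chi=\max_{e}\frac1N\sum_{i<j:\ e\in P_{ij}}|P_{ij}|.
$$

This is the classical congestion bound on $1/\lambda_2$ [23]. For shortest paths it is at most $N$ times the diameter. On a grid of side $n$ and fixed dimension, the paths can be chosen so that $\chi=O(n^2)$.

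## III. Distributed Primal Decomposition without Convexification

### A. Gossip Scheme

The proposal below is the energy exchange of Kipnis, Marchioro and Presutti [16]. It is followed by a Metropolis test with parameter $\beta>0$.

> **Distributed Algorithm (mixed-integer gossip)**
>
> **Initialization:** $y^0$ is uniformly distributed on $\mathcal Y$.
>
> **Evolution:** each pair consisting of an edge $\{i,j\}$ and a resource $s$ has a Poisson clock of rate one. When the clock rings:
>
> 1. Agents $i$ and $j$ pool $(y_i^s-L_i^s)+(y_j^s-L_j^s)$ and split it uniformly at random. This gives proposals $y_i'$ and $y_j'$.
> 2. Each of them solves (2) at its proposal.
> 3. They accept with probability $\min\{1,e^{-\beta[J_i(y_i')+J_j(y_j')-J_i(y_i)-J_j(y_j)]}\}$.
>
> **Output:** an optimal solution $(x_i^t,\rho_i^t)$ of (2) at the current allocation $y_i^t$.

For the initialization, the agents draw independent standard exponential variables $E_i^s$ and set $y_i^s=L_i^s+\bar b^sE_i^s/\sum_jE_j^s$. This requires one network-wide sum.

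### B. Laplacian Update with Noise

For $\kappa>0$, let $\mu_i=-\nabla J_i(y_i)-\kappa(y_i-L_i)$. Almost everywhere, $-\nabla J_i$ is the multiplier of the allocation constraint in (2), with the integer variables frozen at their optimal values. The continuous-time analogue of the update in [1] is

$$
dy_i=\sum_{j\in\mathcal N_i}(\mu_i-\mu_j)\,dt+\sqrt{2/\beta}\sum_{j\in\mathcal N_i}dW_{ij}.\tag{3}
$$

Here $W_{ij}=-W_{ji}$ are standard Brownian motions in $\mathbb R^S$, independent across edges. On the space $\{\sum_iy_i=b\}$ the noise is nondegenerate, and the drift is affine plus bounded. By Girsanov's theorem, (3) has a unique weak solution.

In both schemes $\sum_iy_i^t=b$ at all times. Hence, with $\rho^t=\sum_i\rho_i^t$,

$$
x_i^t\in X_i,\qquad\sum_iA_ix_i^t\preceq b+\rho^t\mathbf 1,\qquad J(y^t)=\sum_ic_i^\top x_i^t+M\rho^t.\tag{4}
$$

## IV. Convergence Guarantees and Suboptimality Bounds

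### A. Inequalities Uniform in the Number of Agents

**Theorem IV.1 (Main Inequalities).** Let $N\ge2$, and let $p_i\propto e^{-G_i-\psi_i}$ belong to $\mathcal C_\gamma$ for $i\in[N]$. Let $b$ be interior to the sum of their supports. Let $\pi$ be the law on $\{\sum_iy_i=b\}$ with density proportional to $\prod_ip_i(y_i)$.

(i) Let the random set $H$ contain each agent independently with probability $\theta\in(0,1]$. Then every $f\in L^2(\pi)$ satisfies

$$
\operatorname{Var}_\pi f\le(2Se^\gamma/\theta)^{CS}\ \mathbb E_H\,\mathbb E_\pi\operatorname{Var}_\pi(f\mid y_{H^c}).
$$

(ii) If every $G_i$ is $\kappa$-strongly convex, then every bounded Lipschitz $f$ satisfies

$$
\operatorname{Var}_\pi f+\operatorname{Ent}_\pi f^2\le\frac{(2Se^\gamma)^{CS}}{\kappa}\ \mathbb E_\pi|\nabla f|^2,
$$

where the gradient is taken along the constraint space.

The constants do not depend on $N$, on $b$, or on any other property of the potentials.

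### B. Finite-Time Guarantees

In this subsection Assumption II.2 holds and $\gamma=\beta\Gamma$, so that $\Lambda=(2Se^{\beta\Gamma})^{CS}$.

**Theorem IV.2 (Gossip Scheme).** The gossip scheme is reversible for the law $\pi\propto e^{-\beta J}$ on $\mathcal Y$. Its relaxation time, that is, its inverse spectral gap, is at most $\Lambda\chi$. For all $t\ge0$,

$$
\mathbb EJ(y^t)-J^{\rm MILP}\le\varepsilon_t:=\frac{NS}\beta\Big[1+\log\Big(1+\frac{\beta M\|\bar b\|_1}{NS}\Big)\Big]+N\Gamma\,e^{N\beta\Gamma/2-t/(\Lambda\chi)} .
$$

**Theorem IV.3 (Noisy Laplacian Update).** Let $\pi_0\propto e^{-\beta\kappa|y-L|^2/2}$ on $\{\sum_iy_i=b\}$, and let $\pi\propto e^{-\beta J}\pi_0$. The law $\nu_t$ of (3) satisfies

$$
D(\nu_t\|\pi)\le e^{-4\kappa\lambda_2t/\Lambda}D(\nu_0\|\pi).
$$

If $\nu_0=\pi_0$, then, with $\omega=M\sqrt{S/(\beta\kappa)}$,

$$
\frac{\mathbb EJ(y^t)-J^{\rm MILP}}N\le\frac{\kappa|y^\star-L|^2}{2N}+\omega+M\sqrt{\frac{\Lambda(\Gamma+\omega)}\kappa}\ e^{-2\kappa\lambda_2t/\Lambda}.
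$$

Suppose that $S$, $M$, $\Gamma$ and $|y^\star-L|^2/N$ are bounded. Then, for suitable $\kappa$ and $\beta$, the dynamics (3) reaches any prescribed accuracy per agent in the expected penalized cost in time $O(1/\lambda_2)$, whatever $N$ is.

**Remark IV.4 (Feasibility).** Each $X_i$ is a finite union of polytopes, so there is an exact penalty $M_0$, which depends on the instance. That is, $\sum_ic_i^\top x_i+M_0\rho\ge J^{\rm MILP}$ whenever $x_i\in X_i$, $\rho\ge0$ and $\sum_iA_ix_i\preceq b+\rho\mathbf1$. For $M\ge2M_0$, Theorem IV.2 and (4) give $\mathbb E\rho^t\le2\varepsilon_t/M$. Thus the expected violation and suboptimality vanish as $t\to\infty$ and then $\beta\to\infty$. No restriction or uniqueness assumption is used.

If all $\ell_i=0$, one may also impose $\rho_i=0$ in (2). Every gossip iterate is then feasible for (1), and the bound $\Lambda\chi$ on the relaxation time holds with the same proof.

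## V. A Lower Bound

**Proposition V.1.** For each $S\ge2$ there are a constant $c_S>0$ and an instance with $N=S$ and $\Gamma=1$ whose gossip relaxation time is at least $c_Se^{(S-1)\beta}$ for all $\beta>0$. Likewise, the constant in Theorem IV.1(ii) with $\kappa=1$ cannot be smaller than $c_Se^{(S-1)\gamma}$.

*Proof.* Let $\delta=1/(8S)$, $M=1/\delta$ and $b=(1+4\delta)\mathbf1$. Agent $i$ has three options: use nothing at cost $0$, use $e_i$ at cost $-1$, or use $\mathbf1/S$ at cost $-1$. Then $L_i=0$, $\ell_i=0$ and $\Gamma=1$.

Put $\phi(y)=\max_iy_i^i$. Each of the sets $\{\phi\ge1\}$ and $\{\phi\le3/4\}$ contains an open subset of $\mathcal Y$ on which $J$ takes its minimum value $-S$. Both sets therefore have probability bounded below, uniformly in $\beta$.

Suppose that $y_i^i\ge1-2\delta$ and $y_j^j\le1-\delta$ for all $j\ne i$. Each agent $j\ne i$ then holds at most $6\delta$ of resource $i$. It falls short of both of its bundles by at least $\delta$, so $J_j=0$. Hence $J\ge-1$, and such states have probability $O_S(e^{-(S-1)\beta})$.

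A jump changes only one resource, so every jump out of $\{\phi>1-\delta\}$ starts from such a state. Testing with the indicator of this set proves the first claim.

For the second claim, take $G_i=|y_i|^2/2$ on the nonnegative orthant and $+\infty$ outside it, and $\psi_i=\gamma(J_i+1)$ on the orthant. Test with the continuous function of $\phi$ that equals $0$ below $1-2\delta$, equals $1$ above $1-\delta$, and is affine in between. Its gradient is supported on the same states. ∎

## VI. Conclusions

At a fixed temperature, randomized primal decomposition on the exact mixed-integer value functions is slowed by the nonconvexity of only $O(S)$ agents. The quantity $\ell_i$, which sets the restriction in [1], enters here as part of the height of an energy barrier. The exponent has the right order in $S\beta\Gamma$. We have not determined its best constant, and we have not analyzed time discretizations of (3).

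## Appendix

### A. Erasures

Let $y$ have either the law $\pi$ or the product law $\bigotimes_ip_i$. Given $y$, erase each $y_i$ independently with probability $e^{\psi_i(y_i)-\gamma}\in[\epsilon,1]$. Let $R$ be the erased set, and let $\eta=(R,y_{R^c})$.

**Lemma A.1.**

(a) Given $\eta$, the vector $y_R$ has density proportional to $\prod_{i\in R}e^{-G_i}$. Under $\pi$, this density is restricted to the prescribed sum.

(b) Let $H$ be independent of $y$ and contain each agent independently with probability $\theta\le\epsilon$. Then $\eta$ can be generated from $(H,y_{H^c})$ and independent randomness, in such a way that $R\supseteq H$.

*Proof.* For (a), the erasure probability cancels the factor $e^{-\psi_i}$. For (b), erase all of $H$, and erase each $i\notin H$ with probability $(e^{\psi_i(y_i)-\gamma}-\theta)/(1-\theta)$. ∎

Conditioning on less information increases the mean conditional variance and the mean conditional entropy. For $\theta\le\epsilon$ we therefore have

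$$
\mathbb E\operatorname{Var}(f\mid H,y_{H^c})\le\mathbb E\operatorname{Var}(f\mid\eta),\qquad \mathbb E\operatorname{Ent}(f^2\mid H,y_{H^c})\le\mathbb E\operatorname{Ent}(f^2\mid\eta).\tag{5}
$$

If the $G_i$ are $\kappa$-strongly convex, (a) and (F4) bound both right-hand sides by $2\kappa^{-1}\mathbb E|\nabla f|^2$.

### B. An Almost Uniform Shapley–Folkman Rounding

Fix $k\ge1$ and $m\ge2$. Let $d=S+m$, and let $\Delta$ be the probability simplex in $\mathbb R^m$. A *pattern* is a pair $\tau=(B,r)$ with $B\subseteq[k]$, $1\le|B|\le d$ and $r\in[m]^{[k]\setminus B}$. A point $\alpha\in\Delta^k$ *fits* $\tau$ if $\alpha_j=e_{r_j}$ for all $j\notin B$.

**Lemma A.2.** Let $K=(2km)^{Cd}$. There are weights $\varrho(\tau)\ge0$ with $\sum_\tau\varrho(\tau)\le K$ and the following property. For any vectors $a_{jr}\in\mathbb R^S$, one can draw at random a family $\mathcal F$ of at most $K$ patterns, nonempty closed sets $(W_\tau)_{\tau\in\mathcal F}$ covering $\Delta$, and points $\alpha(w)\in\Delta^k$ for $w\in\Delta$, such that:

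(a) $\sum_j\alpha_j(w)=kw$ and $\sum_{j,r}\alpha_{jr}(w)a_{jr}=\sum_{j,r}w_ra_{jr}$;

(b) $\alpha(w)$ fits $\tau$ whenever $w\in W_\tau$;

(c) $\mathbb P(\tau\in\mathcal F)\le\varrho(\tau)$ for every pattern $\tau$.

The essential point is that $\varrho$ does not depend on the vectors $a_{jr}$.

*Proof.* Put $\tilde a_{jr}=(a_{jr},e_r)\in\mathbb R^d$, and draw independent standard Gumbel variables $\omega_{jr}$. Let $\alpha(w)$ maximize $\sum\omega_{jr}\alpha_{jr}$ over $\Delta^k$ subject to (a). This linear program is feasible, since one can take $\alpha_j=w$ for all $j$. Its dual minimizes

$$
\sum_j\max_r(\omega_{jr}+\lambda\cdot\tilde a_{jr})-\sum_{j,r}w_r\,\lambda\cdot\tilde a_{jr}.
$$

This function depends only on the projection of $\lambda$ onto the span $U\ne\{0\}$ of the differences $\tilde a_{jr}-\tilde a_{jr'}$. It is affine on each cell of the arrangement in $U$ formed by the hyperplanes

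$$
\omega_{jr}+\lambda\cdot\tilde a_{jr}=\omega_{jr'}+\lambda\cdot\tilde a_{jr'}.
$$

These cells are pointed. Hence some minimizer is the solution $\lambda_T$ of a set $T$ of $\dim U$ independent equations of this form. The possible sets $T$ form a deterministic list of length at most $(km^2)^d$.

Let $B_T$ be the set of indices $j$ that occur in $T$. Then $\lambda_T$ depends only on the rows of $\omega$ in $B_T$. Condition on these rows. For $j\notin B_T$, the maximizers $r_j(T)$ of $\omega_{jr}+\lambda_T\cdot\tilde a_{jr}$ are almost surely unique. They are independent, with laws $s_j(r)\propto e^{\lambda_T\cdot\tilde a_{jr}}$. Define $s_j$ by the same formula for $j\in B_T$.

Let $W_T$ be the closed set of those $w$ for which $\lambda_T$ is dual optimal. Let $\mathcal F$ consist of the patterns $(B_T,r(T))$ with $W_T\neq\emptyset$, and let $W_\tau$ be the union of the sets $W_T$ with pattern $\tau$. Complementary slackness gives (b).

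It remains to prove (c). The event $\mathcal O=\{\max|\omega_{jr}|\le\log(4km)\}$ has probability at least $1/2$. Let $w\in W_T$ and $\alpha=\alpha(w)$. On $\mathcal O$, complementary slackness gives $s_j(r)\ge(4km)^{-3}$ whenever $\alpha_{jr}>0$. Also, $\log s_j(r)-\lambda_T\cdot\tilde a_{jr}$ does not depend on $r$. Thus (a) and Gibbs' inequality give

$$
\sum_{j,r}\alpha_{jr}\log s_j(r)=\sum_{j,r}w_r\log s_j(r)\le k\sum_rw_r\log w_r=\sum_{j,r}\alpha_{jr}\log w_r .
$$

Consequently, on $\mathcal O\cap\{W_T\ne\emptyset\}$, the vector $r=r(T)$ satisfies

$$
\prod_{j\notin B_T}s_j(r_j)\le(4km)^{3d}\varrho_0(B_T,r),\qquad\varrho_0(B,r):=\max_{w\in\Delta}\prod_{j\notin B}w_{r_j}.
$$

For a fixed $r$, the left side is the conditional probability that $r(T)=r$. Hence

$$
\mathbb P(\mathcal O,\ W_T\ne\emptyset,\ r(T)=r)\le(4km)^{3d}\varrho_0(B_T,r).
$$

Now draw $\omega$ conditionally on $\mathcal O$. Summing over $T$ gives (c) with $\varrho=2(km^2)^d(4km)^{3d}\varrho_0$.

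Finally, fix $B$. Vectors $r$ with the same histogram share a maximizing $w$, so they contribute at most $1$ to $\sum_r\varrho_0(B,r)$. Therefore $\sum_\tau\varrho_0(\tau)\le(k+1)^{d+m}$. ∎

### C. Densities of Sums

**Lemma A.3.** Let $p_1,\dots,p_n\in\mathcal C_\gamma$. Let $\Sigma_i$ be the covariance of the density $q_i\propto e^{-G_i}$, and let $\Sigma=\sum_i\Sigma_i$. Then the convolution $p=p_1*\dots*p_n$ and its mean $z$ satisfy

$$
\Lambda^{-1}\le p(z)\sqrt{\det\Sigma}\le\sup p\cdot\sqrt{\det\Sigma}\le\Lambda .
$$

*Proof.* For $T\subseteq[n]$, write $q_T$ for the convolution of the $q_i$ over $T$, and $\Sigma_T$ for the sum of the $\Sigma_i$ over $T$. By the Cauchy–Binet formula, there are probability weights $w_B$ on the sets with $1\le|B|\le S$ such that

$$
\det\Sigma_T=\det\Sigma\cdot\sum_{B\subseteq T}w_B\quad\text{for all }T.\tag{6}
$$

*Upper bound.* Since $\epsilon q_i\le p_i\le q_i/\epsilon$, we can write $p_i=\frac\epsilon2q_i+(1-\frac\epsilon2)p_i'$, where $p_i'\le2q_i/\epsilon$ is a density. Let $Q$ contain each index independently with probability $\epsilon/2$, and draw $B$ independently with law $w$. Expand the convolution and bound $p'_i$ for $i\in B\setminus Q$. With (F1), this gives

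$$
\sup p\le(2/\epsilon)^S\,\mathbb E\sup q_{Q\cup B}\le\Lambda\,\mathbb E(\det\Sigma_{Q\cup B})^{-1/2}.
$$

By (6),

$$
\mathbb P(Q\cup B=T)\le(2/\epsilon)^S\,\mathbb P(Q=T)\,\det\Sigma_T/\det\Sigma.
$$

Thus $\mathbb E[\det\Sigma/\det\Sigma_{Q\cup B}]\le(2/\epsilon)^S$, and Jensen's inequality gives the upper bound.

*Lower bound.* Translate the $p_i$ so that each has mean zero. Let $X^1,X^2,\dots$ be independent samples of $\bigotimes_ip_i$, and put $Y^r=\sum_iX^r_i$.

*Step 1: the origin is often in the convex hull of $S+1$ sums.* Fix $u\ne0$, and let $\sigma_i^2=u^\top\Sigma_iu$. By (F1) and $p_i\le q_i/\epsilon$, the variable $u\cdot X_i^1$ has density at most $C/(\epsilon\sigma_i)$. Its variance is therefore at least $\epsilon^2\sigma_i^2/C$. Its fourth moment is at most $C\sigma_i^4/\epsilon$.

It follows that $\xi=u\cdot Y^1$ satisfies $\mathbb E\xi^4\le C\epsilon^{-5}(\mathbb E\xi^2)^2$. Since $\xi$ is centered, Hölder's inequality gives

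$$
\mathbb P(\xi>0)\ge\frac{(\mathbb E|\xi|)^2}{4\mathbb E\xi^2}\ge\frac{(\mathbb E\xi^2)^2}{4\mathbb E\xi^4}\ge a:=\epsilon^5/C.
$$

Suppose that $0\notin\operatorname{conv}(Y^1,\dots,Y^{n'})$, with $n'>S$. Almost surely, all these points then lie on one side of a linear hyperplane spanned by $S-1$ of them. This event has probability at most $2\binom{n'}{S-1}(1-a)^{n'-S+1}$, which is at most $1/2$ for $n'=\lceil C(S/a)^2\rceil$. Carathéodory's theorem and a union bound give

$$
\mathbb P\big(0\in\operatorname{conv}(Y^1,\dots,Y^{S+1})\big)\ge\Lambda^{-1}.\tag{7}
$$

*Step 2: only a few groups need to be fractional.* Take $m=S+1$, $d=2S+1$ and $k=\lceil d/\epsilon\rceil$. Assign the indices independently and uniformly to groups $I_1,\dots,I_k$. Apply Lemma A.2 to $a_{jr}=\sum_{i\in I_j}X_i^r$.

A vector $r'\in[m]^k$ defines a *hybrid* sample, which uses $X^{r'_j}$ on $I_j$. Each hybrid has law $\bigotimes_ip_i$ and is independent of the groups. For $\tau=(B,r)$, let $\mathcal A_\tau$ be the event that $0$ lies in the convex hull of the sums of the hybrids that extend $r$. There are at most $m^d$ such hybrids.

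By (a) and (b), the event in (7) implies $\mathcal A_\tau$ for some $\tau\in\mathcal F$. By (c), $\sum_\tau\varrho(\tau)\mathbb P(\mathcal A_\tau)\ge\Lambda^{-1}$. Hence some fixed pattern $\tau=(B,r)$ has $\delta:=\mathbb P(\mathcal A_\tau)\ge\Lambda^{-1}$.

*Step 3: erase the fractional groups.* The hybrids extending $r$ agree outside $H=\bigcup_{j\in B}I_j$. This set contains each index independently with probability at most $\epsilon$. Generate one $\eta$ from their common values, as in Lemma A.1(b). Each hybrid, paired with this $\eta$, has the joint law considered in that lemma.

When $R\ne\emptyset$, the sum of a hybrid therefore has a log-concave conditional density $q_\eta$ given $\eta$. This density is the same for all the hybrids. It is a translate of $q_R$, so $\sup q_\eta\ge C^{-S}(\det\Sigma)^{-1/2}$ by (F1). On $\mathcal A_\tau$ we have $R\neq\emptyset$ almost surely, because otherwise a hybrid would sum to exactly zero.

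By (F2), the probability that $R\ne\emptyset$ and $q_\eta<t\sup q_\eta$ at the sum of some hybrid extending $r$ is at most $m^d2^S\sqrt t$. Choose $t$ so that this equals $\delta/2$. With probability at least $\delta/2$, log-concavity then gives $q_\eta(0)\ge t\sup q_\eta$. Expanding the convolution according to $R$, we obtain

$$
p(0)\ge\mathbb E[q_\eta(0);\,R\ne\emptyset]\ge\Lambda^{-1}(\det\Sigma)^{-1/2}.\qquad∎
$$

**Corollary A.4.** Let $p$ be as in Lemma A.3. The following statements hold for all $z$ off the boundary of its support.

(a) We have $p(z)\le\hat p(z)\le\Lambda p(z)$, for a function $\hat p$ proportional to a member of $\mathcal C_0$.

(b) Suppose that the $p_i$ are even, and partition the indices into at most $S+2$ groups. Let $Z_j$ be the sum of the variables $u_i$ in group $j$, and let $[-Z_j,Z_j]$ denote the line segment. Then, for every $t\in\mathbb R^S$,

$$
\int_{\sum_iu_i=t}\mathbf 1\Big\{z\in\sum_j[-Z_j,Z_j]\Big\}\prod_ip_i(u_i)\le\Lambda\,p(z).
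$$

The integral is normalized as in the convolution.

*Proof.* For $z$ interior to the support, use (F3) to choose a tilt $\lambda$ with mean $z$.

(a) Let $\hat p(z)=\inf_{\lambda'}\sup_yp(y)e^{\lambda'\cdot(y-z)}$. This function is log-concave and at least $p$. It decays faster than any exponential and vanishes off the support. Lemma A.3, applied to the densities tilted by $\lambda$, gives $\hat p(z)\le\Lambda p(z)$.

(b) Off the support the integral vanishes, since the supports of the $p_i$ are convex and symmetric. In the interior, bound the indicator by

$$
e^{-\lambda\cdot z}\sum_{s}\prod_je^{s_j\lambda\cdot Z_j},
$$

where $s$ ranges over sign vectors. Let $\mathcal Z=\int e^{\lambda\cdot y}p(y)\,dy$. By evenness, the integral is at most $e^{-\lambda\cdot z}\mathcal Z\sum_sp^{s}(t)$, where $p^s$ is the convolution of the densities tilted by $s_j\lambda$ in group $j$.

Opposite tilts are reflections of each other. So Lemma A.3 applies to every $p^s$ with the same $\Sigma$, and

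$$
p^s(t)\le\Lambda\,p^{(+,\dots,+)}(z)=\Lambda\,e^{\lambda\cdot z}p(z)/\mathcal Z.\qquad∎
$$

### D. Proof of Theorem IV.1(i)

Fix a partition of the agents into at most $k$ nonempty groups $I_j$, and write $I_B=\bigcup_{j\in B}I_j$. We will show that

$$
\operatorname{Var}_\pi f\le(2kSe^\gamma)^{CS}\sum_{|B|\le2S+4}\mathbb E_\pi\operatorname{Var}_\pi(f\mid y_{I_B^c}).\tag{8}
$$

This implies the theorem. Indeed, take $k=\lceil(2S+4)/\theta\rceil$ and average (8) over independent uniform group labels, discarding empty groups. Each $I_B$ contains the agents independently with probability at most $\theta$, so it can be coupled to lie inside $H$.

*Step 1: symmetrization.* Write two independent samples of $\pi$ as $y=v+u$ and $y'=v-u$. For almost every $v$, the conditional law $\tilde\pi$ of $u$ has density proportional to $\prod_i\tilde p_i(u_i)$ on $\{\sum_iu_i=0\}$. Here

$$
\tilde p_i(u_i)\propto p_i(v_i+u_i)\,p_i(v_i-u_i)
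$$

is an even member of $\mathcal C_{2\gamma}$.

Fix $v$, and consider the odd function $F(u)=f(v+u)-f(v-u)$. Let $F_B$ be a Borel version of $\mathbb E_{\tilde\pi}[F\mid u_{I_B^c}]$, and put

$$
Q_B=\sum_{B'\supseteq B,\ |B'|\le2S+4}|F_B-F_{B'}| .
$$

Both $F_B$ and $Q_B$ are functions of $u_{I_B^c}$.

*Step 2: a path from $u$ to $-u$.* Let $Z_j=\sum_{i\in I_j}u_i$. Apply Lemma A.2 with $m=2$, $a_{j1}=Z_j$ and $a_{j2}=-Z_j$. A pattern is now a pair $(B,s)$, where $|B|\le S+2$ and $s$ gives a sign to each group outside $B$. Write $su$ for $u_{I_B^c}$ with group $j$ multiplied by $s_j$. Since $\sum_jZ_j=0$, every $(B,s)\in\mathcal F$ satisfies

$$
-\sum_{j\notin B}s_jZ_j\in\sum_{j\in B}[-Z_j,Z_j].\tag{9}
$$

The closed sets $W_\tau$ cover the segment $\Delta$. Hence there is a chain of distinct patterns $(B_1,s^1),\dots,(B_n,s^n)$ in $\mathcal F$ whose sets join the two endpoints, with consecutive sets intersecting. By (a) and (b), $s^1\equiv+1$, $s^n\equiv-1$, and $s^l=s^{l+1}$ outside $B_l\cup B_{l+1}$.

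Pass from $F_{B_l}(s^lu)$ to $F_{B_{l+1}}(s^{l+1}u)$ through the common value of $F_{B_l\cup B_{l+1}}$. Telescoping from $F(u)$ to $F(-u)=-F(u)$ gives

$$
2|F(u)|\le\sum_{|B|\le S+2}\big(|F-F_B|(u)+|F-F_B|(-u)\big)+2\sum_{(B,s)\in\mathcal F}Q_B(su).\tag{10}
$$

*Step 3: congestion.* Fix $(B,s)$. Integrate over $u_{I_B}$ using Corollary A.4(b). Then substitute $su$ for $u_{I_B^c}$, which preserves $\prod_{i\notin I_B}\tilde p_i$. This yields

$$
\mathbb E_{\tilde\pi}\big[Q_B(su)^2\,\mathbf 1\{(9)\text{ holds}\}\big]\le\Lambda\,\mathbb E_{\tilde\pi}Q_B^2 .\tag{11}
$$

The boundary excluded in the corollary does not matter. If $I_B^c\neq\emptyset$, it corresponds to a null set. Otherwise $z=0$, which is an interior point.

Now square (10) and use Cauchy–Schwarz with $|\mathcal F|\le K$. Average over $\mathcal F$ using (9) and Lemma A.2(c), and then over $u$ using (11). Since $\mathbb E(F_B-F_{B'})^2\le\mathbb E(F-F_{B'})^2$ for $B'\supseteq B$, we obtain

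$$
\mathbb E_{\tilde\pi}F^2\le(2kSe^\gamma)^{CS}\sum_{|B|\le2S+4}\mathbb E_{\tilde\pi}(F-F_B)^2 .
$$

Finally, average over $v$. The left side becomes $2\operatorname{Var}_\pi f$. The pair $(v,u_{I_B^c})$ determines $(y_{I_B^c},y'_{I_B^c})$, so the term indexed by $B$ is at most $2\,\mathbb E\operatorname{Var}(f\mid y_{I_B^c})$. This proves (8). ∎

### E. Proof of Theorem IV.1(ii)

The variance bound follows from part (i) with $\theta=\epsilon$ and from (5). For the entropy, we first prove an inequality with an additive defect.

**Lemma A.5.** Let $k\ge S+2$ and $q_1,\dots,q_k\in\mathcal C_0$. Let $\hat\pi\propto\prod_jq_j(z_j)$ on $\{\sum_jz_j=b\}$, with $b$ interior to the sum of the supports. Let $\nu$ have bounded density with respect to $\hat\pi$. Suppose that

$$
\mathbb E_\nu D\big(\nu(\cdot\mid z_{B^c})\,\|\,\hat\pi(\cdot\mid z_{B^c})\big)\le\mathcal D\quad\text{whenever }|B|\le S+1.
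$$

Then $D(\nu\|\hat\pi)\le(2kS)^{CS}(1+\mathcal D)$.

*Proof.* A common tilt does not change $\hat\pi$. By (F3) and a translation, we may assume that $b=0$ and that each $q_j$ has mean zero.

Let $\varphi_j(z)$ be the least relative entropy with respect to $q_j$ of a law with mean $z$. This is the Cramér transform of $q_j$. It is convex and nonnegative, it vanishes at $0$, and it is finite in the interior of the support. For $|B|=S+1$, set

$$
\Theta_B(z)=\sum_{j\in B}\varphi_j(z_j)-\min\Big\{\sum_{j\in B}\varphi_j(z_j'):\ \sum_{j\in B}z_j'=\sum_{j\in B}z_j\Big\}.
$$

*Step 1: $\mathbb E_\nu\Theta_B\le CS^4(1+\mathcal D)$.* Condition on $z_{B^c}$. Apply a common tilt to the $q_j$, $j\in B$, so that their means add up to the prescribed sum, and recenter them. On the resulting linear space $E$, the tilt changes $\sum_{j\in B}\varphi_j$ only by a constant. So on $E$, the function $\Theta_B$ equals the Cramér transform of the new product density. Write this density as $e^{-\Phi}$ on $\mathbb R^n$, where $n=S(S+1)$.

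Let $Y\sim e^{-\Phi}$ and $h=\mathbb E\Phi(Y)$. Jensen's inequality and (F2) give $\Phi(0)\le h\le\inf\Phi+2n$. In particular, $\Psi:=\Phi-\Phi(0)\ge-2n$.

For $0<s<1$, the vector $z+(1-s)Y$ has mean $z$. By convexity of $\Phi$,

$$
\Theta_B\le\mathbb E\Phi(z+(1-s)Y)-h-n\log(1-s)\le s\Psi(z/s)+n\log\tfrac1{1-s}.
$$

Let $P\propto e^{-\Psi}$ be the conditional law on $E$. The function $g=s\Psi(\cdot/s)-\Psi$ is nonnegative, and a change of variables gives

$$
\mathbb E_Pe^{-g}=s^{\dim E}\,\mathbb E_Pe^{(1-s)\Psi}\ge s^ne^{-2n(1-s)}\ge1-3n(1-s).
$$

Hence $P(g>1)\le5n(1-s)$. By (F2), also $P(\Psi>2t)\le2^ne^{-t}$. Taking $1-s=e^{-t}$, we get

$$
P\big(\Theta_B>1+(n+2)t\big)\le(5n+2^n)e^{-t}\quad\text{for all }t>0.
$$

Therefore $\mathbb E_Pe^{\Theta_B/(2n+4)}\le C2^n$. The entropy inequality, applied conditionally on $z_{B^c}$, completes this step.

*Step 2: from blocks to all coordinates.* The cone $\{\alpha\in\mathbb R_+^k:\sum_j\alpha_jz_j=0\}$ contains $\mathbf 1$. Its extreme rays have at most $S+1$ nonzero entries. So $\mathbf1=\sum_{|B|=S+1}\alpha^B$, where $\alpha^B$ lies in the cone and is supported in $B$.

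The choice $z'_j=(1-\alpha_j^B)z_j$ and convexity give $\Theta_B\ge\sum_j\alpha_j^B\varphi_j(z_j)$. Summing over $B$ yields

$$
V:=\mathbb E_\nu\sum_j\varphi_j(z_j)\le Ck^{S+1}S^4(1+\mathcal D).
$$

*Step 3: comparison with the product law.* For nonempty $T$, let $q_T$ be the convolution over $T$, and let $\sigma_T=\sum_{j\in T}z_j$. Convolve the laws that attain $\varphi_j(z_j)$ for $j\in T$. The result has mean $\sigma_T$, and its relative entropy with respect to $q_T$ is at most $\sum_j\varphi_j(z_j)$. Apply Jensen's inequality to $-\log q_T$, and then the entropy inequality with (F2). Averaging over $\nu$ gives

$$
\mathbb E_\nu\log\frac{\sup q_T}{q_T(\sigma_T)}\le2V+2S.\tag{12}
$$

Choose $B$ with $|B|\le S$ and $w_B\ge(k+1)^{-S}$ in (6). By (F1), $\sup q_B\le(CkS)^S\sup q_T$ for all nonempty $T$.

Under $\hat\pi$, the vector $z_{B^c}$ has density $q_B(\sigma_B)/q_{[k]}(0)$ with respect to $\bigotimes_{j\notin B}q_j$. Also, $q_{[k]}(0)\le\sup q_B$. The chain rule and (12) give

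$$
D(\nu\|\hat\pi)\le\mathcal D+D\Big(\nu_{B^c}\Big\|\bigotimes_{j\notin B}q_j\Big)+2V+2S .
$$

By tensorization, the relative entropy on the right is at most

$$
\sum_{j\notin B}\mathbb E_\nu D\big(\nu(z_j\mid z_{(B\cup j)^c})\,\|\,q_j\big).
$$

The corresponding conditional density under $\hat\pi$ is $q_j(z_j)\,q_B(\sigma_B)/q_{B\cup j}(\sigma_{B\cup j})$. So each summand is at most

$$
\mathcal D+\mathbb E_\nu\log\frac{q_B(\sigma_B)}{q_{B\cup j}(\sigma_{B\cup j})}\le\mathcal D+S\log(CkS)+2V+2S .
$$

Together with Step 2, this proves the lemma. ∎

We return to the theorem. Let $\mathbb E_\pi f^2=1$ and $\nu=f^2\pi$. Fix a partition into at most $k$ nonempty groups, and put

$$
\mathcal D=\sum_{|B|\le S+1}\mathbb E_\pi\operatorname{Ent}_\pi(f^2\mid y_{I_B^c}).
$$

We claim that

$$
\operatorname{Ent}_\pi f^2\le(2kSe^\gamma)^{CS}(1+\mathcal D).\tag{13}
$$

This is trivial if there are at most $S+1$ groups. Otherwise, let $Z$ be the vector of group sums. The groups are independent given $Z$, so the chain rule and tensorization give

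$$
\operatorname{Ent}_\pi f^2\le\mathcal D+D(\nu^Z\|\pi^Z).
$$

Under $\pi$, the law of $Z_B$ given $y_{I_B^c}$ depends only on $Z_{B^c}$. By data processing and convexity, the conditional relative entropies of $\nu^Z$ with respect to $\pi^Z$ on blocks of size at most $S+1$ are therefore at most $\mathcal D$.

By Corollary A.4(a), $\pi^Z$ is within a factor $\Lambda^k$ of a law $\hat\pi$ of the kind treated in Lemma A.5. The same holds for their conditional laws. Replacing $\pi^Z$ by $\hat\pi$ thus changes each relative entropy by at most $k\log\Lambda$, and Lemma A.5 proves (13).

Take $k=\lceil(S+1)/\epsilon\rceil$ and average (13) over uniform group labels. By (5) and homogeneity,

$$
\operatorname{Ent}_\pi f^2\le\Lambda\big(\mathbb E_\pi f^2+\kappa^{-1}\mathbb E_\pi|\nabla f|^2\big).
$$

Apply this to $f-\mathbb E_\pi f$. Rothaus' lemma and the variance bound finish the proof. ∎

### F. Proof of Theorem IV.2

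Take $p_i\propto e^{-\beta J_i}$ on the box $L_i\preceq y_i\preceq L_i+\bar b$. By Lemma II.1, $p_i\in\mathcal C_\gamma$, with $G_i$ equal to $0$ on the box and $+\infty$ outside it. Reversibility follows from the Metropolis rule.

The possible splits of resource $s$ between agents $i$ and $j$ form a segment through $y$. Let $\mathcal V_{ij}^s$ be the $\pi$-mean of the variance of $f$ under the *uniform* law on this segment. The density of $\pi$ varies by a factor of at most $\epsilon^{-2}$ along the segment. Hence the Dirichlet form of the scheme is at least $\epsilon^2\sum_{e,s}\mathcal V_e^s$, where $e$ ranges over the edges.

*Step 1: all pairs.* For the uniform law on a simplex with $n\ge2$ coordinates, it is known [17] that

$$
\operatorname{Var}f\le\frac3{n+1}\sum_{i<j}\mathbb E\operatorname{Var}(f\mid\text{all coordinates except }i,j).
$$

Given $\eta$, the vector $y_R$ is uniform on a product of $S$ such simplices. Given $y$, the size of $R\setminus\{i,j\}$ dominates a binomial variable with parameters $N-2$ and $\epsilon$. This gives

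$$
\mathbb E\Big[\frac{\mathbf 1\{i,j\in R\}}{|R|+1}\ \Big|\ y\Big]\le\frac2{\epsilon N}.
$$

Theorem IV.1(i), (5) and tensorization now yield

$$
\operatorname{Var}_\pi f\le\frac\Lambda N\sum_s\sum_{i<j}\mathcal V^s_{ij}.\tag{14}
$$

*Step 2: from pairs to edges.* In this step, $\lesssim$ and $\asymp$ hide factors $C\epsilon^{-C}$. Fix $s$ and write $\xi_l=y_l^s-L_l^s$. Integration over the other resources is left implicit.

For $\zeta\in\mathbb R_+^N$ with $\delta:=\bar b^s-\sum_l\zeta_l\ge0$, let $f_l=f(\zeta+\delta e_l)$. Let $m(\zeta)$ be the Gibbs weight at $\zeta$, with the normalization of $\pi$. It is within a factor $\epsilon^{-1}$ of the weight at each point $\zeta+\delta e_l$. Any two points of an $(i,j)$ segment have the form $\zeta+\delta e_i$ and $\zeta+\delta e_j$. Therefore

$$
\mathcal V^s_{ij}\asymp\int\frac{(f_i-f_j)^2}{\delta+\zeta_i+\zeta_j}\,m\,d\zeta\ \lesssim\int_{\delta\le\zeta_i+\zeta_j}\frac{(f_i-f_j)^2}{\delta+\zeta_i+\zeta_j}\,m\,d\zeta .
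$$

The last bound keeps only moves of at most half the segment. It follows by splitting each move at its midpoint.

Next, $(f_i-f_j)^2\le|P_{ij}|\sum_{\{l,l'\}\in P_{ij}}(f_l-f_{l'})^2$. For an edge $\{l,l'\}$, let $g$ be $f$ minus its uniform average on the $(l,l')$ segment. Then

$$
(f_l-f_{l'})^2\le2g(\zeta+\delta e_l)^2+2g(\zeta+\delta e_{l'})^2.
$$

In the first term, change variables from $\zeta$ to $(\xi,\delta)$, with $\xi=\zeta+\delta e_l$. On the domain of integration, $\delta\le\xi_i+\xi_j\le\delta+\zeta_i+\zeta_j$. So the integral of $1/(\delta+\zeta_i+\zeta_j)$ over $\delta$ is at most $1$. This term therefore contributes $\lesssim\mathbb E_\pi g^2\lesssim\mathcal V^s_{ll'}$, and the second term is handled in the same way. We conclude that

$$
\mathcal V_{ij}^s\lesssim|P_{ij}|\sum_{e\in P_{ij}}\mathcal V_e^s.
$$

With (14), this bounds the relaxation time by $\Lambda\chi$.

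*Step 3: cost.* For $0<a<1$, the set $(1-a)y^\star+a\mathcal Y$ has relative volume at least $a^{NS}$ in $\mathcal Y$. On this set, $y_i\succeq y_i^\star-a(y_i^\star-L_i)$. Lemma II.1 then gives $J\le J^{\rm MILP}+aM\|\bar b\|_1$. Hence

$$
\mathbb E_\pi J\le-\frac1\beta\log\mathbb E_{\rm unif}\,e^{-\beta J}\le J^{\rm MILP}+aM\|\bar b\|_1+\frac{NS}\beta\log\frac1a .
$$

Choose $1/a=1+\beta M\|\bar b\|_1/(NS)$.

The initial law has density at most $e^{N\beta\Gamma}$ with respect to $\pi$, and $J$ varies by at most $N\Gamma$ on $\mathcal Y$. The spectral gap therefore gives

$$
|\mathbb EJ(y^t)-\mathbb E_\pi J|\le N\Gamma e^{N\beta\Gamma/2-t/(\Lambda\chi)}.\qquad∎
$$

### G. Proof of Theorem IV.3

By Lemma II.1, Theorem IV.1(ii) applies with $G_i=\beta g_i+\beta\kappa|y_i-L_i|^2/2$. It gives

$$
\operatorname{Ent}_\pi f^2\le A\,\mathbb E_\pi|\nabla f|^2,\qquad A=\Lambda/(\beta\kappa).
$$

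The diffusion (3) is reversible for $\pi$. Its Dirichlet form is

$$
\frac1\beta\sum_{\text{edges }\{i,j\}}\mathbb E_\pi|\nabla_if-\nabla_jf|^2\ \ge\ \frac{\lambda_2}\beta\,\mathbb E_\pi|\nabla f|^2 .
$$

The stated decay of entropy follows [19]. The log-Sobolev inequality also implies $|\mathbb E_\nu g-\mathbb E_\pi g|\le\operatorname{Lip}(g)\sqrt{A\,D(\nu\|\pi)}$ for Lipschitz $g$ [19]. We apply this to $g=J$, whose Lipschitz constant is at most $M\sqrt N$.

Under $\pi_0$, the vector $y_i$ has mean $L_i+\bar b/N\succeq L_i$. Its expected distance from that mean is at most $\omega/M$. Hence

$$
D(\pi_0\|\pi)\le\beta(\mathbb E_{\pi_0}J-\inf J)\le\beta N(\Gamma+\omega),
$$

which gives the transient term.

For the stationary term, let $\nu^\star$ be the translate of $\pi_0$ with mean $y^\star$. The mean of $\pi_0$ is the projection of $L$ onto the constraint space, so $D(\nu^\star\|\pi_0)\le\beta\kappa|y^\star-L|^2/2$. The entropy inequality gives

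$$
\mathbb E_\pi J\le-\frac1\beta\log\mathbb E_{\pi_0}e^{-\beta J}\le\mathbb E_{\nu^\star}J+\frac{D(\nu^\star\|\pi_0)}\beta\le J^{\rm MILP}+N\omega+\frac\kappa2|y^\star-L|^2.\qquad∎
$$
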